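# Efficient Minimax Estimation for Stochastically Transitive Models with Substitutable Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each pair among $n$ items is compared at most once, with probability $p$. Under strong stochastic transitivity (SST), the matrix of comparison probabilities can be estimated at the rate $1/(np)$ up to logarithmic factors, but the estimators known to reach this rate search over all orderings. We show that the search can be avoided whenever items that nearly tie also perform similarly against every opponent. One polynomial-time estimator attains the minimax rate, up to logarithmic factors and for every $p$, over two nonparametric classes: SST matrices that obey the stochastic triangle inequality, and random utility models with i.i.d. noise from an arbitrary unknown distribution. The best rate previously known in polynomial time for either class was $(np)^{-5/6}$. The estimator uses moments of logarithmic order to find small groups of exceptional items that principal components can miss.

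## 1 Introduction

Shah, Balakrishnan, Guntuboyina and Wainwright [13] showed that replacing a parametric model of pairwise comparisons by strong stochastic transitivity costs almost nothing statistically. They asked whether the optimal rate can also be reached in polynomial time, and answered this in two special cases. In the first, every comparison probability is bounded away from $1/2$ and every pair is observed. In the second, the model is parametric with a known, smooth, strongly log-concave link. The two cases require different algorithms. Neither covers a model in which close contests occur and the link is unknown or irregular.

We show that both are instances of one condition: if two items nearly tie, then either can be substituted for the other with little effect on any comparison probability. The condition involves no link function and no separation between items. Several standard nonparametric models satisfy it.

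**Our contributions.** Theorem 1 bounds the risk of a single polynomial-time estimator at any SST matrix in terms of how substitutable its items are. The bound is minimax optimal, up to logarithms, under the stochastic triangle inequality and for all i.i.d. random utility models (Corollary 1). It also recovers, up to logarithms, both efficient rates of [13], and extends the first of them to partial observations. We work in the sampling model of [13], so comparisons are passive and never repeated. The main tool is Theorem 2, a procedure that finds separating directions for a noisy monotone sequence of vectors. We do not settle the question for the entire SST class.

**Related work.** For general SST matrices, the rate attainable in polynomial time has been improved from $n^{-1/4}$ [3] to $n^{-1/2}$ [13], $n^{-3/4}$ [9] and $n^{-5/6}$ up to lower-order factors [8, 12]. The bound in [12] is $(np)^{-5/6}$ under Poissonized sampling. To our knowledge, nothing better was available for the two classes in Corollary 1. A statistical-computational gap has been conjectured for the full class; see the survey [2].

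Optimal efficient procedures are known for noisy sorting [1, 10], for certain smooth subclasses [4], for matrices with few distinct values [6], and for bi-isotonic matrices with one known ordering [8, 11]. Substitutability goes back, in qualitative form, to Tversky and Russo [15]. SST with the stochastic triangle inequality is a standard assumption for dueling bandits [16]. Falahatgar et al. [5] estimate comparison probabilities under it using repeated, adaptively chosen comparisons.

Our estimator borrows several ideas. Comparing rows on aggregated blocks of columns comes from [9]. Selecting blocks where the mean row changes, weighting them spectrally, and refining neighborhoods with graded thresholds come from [8, 11, 12]. Handling high-order moments through nested projections is due to Li and Liu [7], who treat mixtures of well-separated components. Here the means form an unseparated sequence, and the exceptional group must be found with only as many rows as the tournament supplies.

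**Organization.** Section 2 describes the models. Section 3 states the results and defines the estimator. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Background and problem formulation

### 2.1 Observation model

The unknown matrix $M\in[0,1]^{n\times n}$ satisfies $M_{ij}+M_{ji}=1$. Independently for each unordered pair, one comparison takes place with known probability $p\in(0,1]$, and $i$ beats $j$ in it with probability $M_{ij}$. Set $Y_{ij}=1/p$ if $i$ is seen to beat $j$, and $Y_{ij}=0$ otherwise, with $Y_{ii}=1/2$. Then $\mathbb EY=M$. We write $M_i$ and $Y_i$ for rows.

### 2.2 Transitivity and substitutability

The matrix $M$ is *SST* if the items can be labeled so that $M_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$. We use this labeling in the analysis, so larger labels are stronger. The estimator does not know it.

An SST matrix is *$(L,\varepsilon)$-substitutable* if
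$$
\|M_i-M_k\|_\infty\le L\,|M_{ik}-\tfrac12|+\varepsilon\qquad\text{for all } i,k. \tag{1}
$$
When $\varepsilon=0$ we call it *$L$-substitutable*.

### 2.3 Models that satisfy the condition

Put $\Delta_{ij}=M_{ij}-\frac12$. The *stochastic triangle inequality* requires $\Delta_{ik}\le\Delta_{ij}+\Delta_{jk}$ whenever $i>j>k$.

In an *i.i.d. random utility model*, item $i$ has a quality $q_i\in\mathbb R$ and beats $j$ when $q_i+Z>q_j+Z'$. Here $Z,Z'$ are i.i.d., and ties are broken by a fair coin.

**Proposition 1.** *The following matrices are $L$-substitutable.*

*(a) SST matrices that satisfy the stochastic triangle inequality, with $L=2$.*

*(b) I.i.d. random utility models, for any qualities and any noise distribution, with $L=6$.*

*(c) Parametric matrices $M_{ij}=F(q_i-q_j)$ with $\|q\|_\infty\le1$, where the link $F$ is nondecreasing and continuously differentiable and $F'(0)>0$, with $L$ depending only on $F$.*

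*(d) SST matrices with $|\Delta_{ij}|\ge\gamma$ for all $i\ne j$, with $L=1/\gamma$.*

The proof is in Appendix A. In (b) the noise may be discrete, multimodal or heavy-tailed, and may depend on $n$. Class (a) contains the matrix in Figure 1 of [13], which is at constant normalized distance from every parametric model.

**Notation.** Let $\ell=\lceil\log_2n\rceil$. We assume that $n$ exceeds a universal constant. The letter $C$ and the symbol $O(\cdot)$ refer to universal constants, and $a\lesssim b$ means $a\le\ell^Cb$. An event holds *with high probability* (whp) if it fails with probability at most $n^Ce^{-\ell^2}$. A *dyadic* number is an integer power of two. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

## 3 Main results

### 3.1 Optimal rates in polynomial time

**Theorem 1.** *There is a randomized polynomial-time estimator $\widehat M$, computed from $Y$ and $p$ alone, with the following property. For all $p\in(0,1]$ and $L,\varepsilon\ge0$, and every $(L,\varepsilon)$-substitutable SST matrix $M$,*
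$$
\frac1{n^2}\,\mathbb E\|\widehat M-M\|_F^2\;\le\;C(\log n)^C\Big(\frac1{np}+\frac{L^2}{n}+\varepsilon^2\Big).
$$

The estimator does not use $L$ or $\varepsilon$, so the bound holds for the best pair allowed by (1). As usual, eigenvector computations and convex quadratic programs count as polynomial-time operations.

**Corollary 1.** *Let $p\ge1/n$. Over each of the classes (a) and (b) in Proposition 1, the risk of $\widehat M$ is at most $C(\log n)^C/(np)$. Over each class, every estimator has worst-case risk at least $1/(Cnp)$.*

For class (d), Theorem 1 gives the rate $1/(np)+1/(n\gamma^2)$ up to logarithms, with a running time that does not depend on $\gamma$.

### 3.2 The obstacle

The following picture motivates the construction and is not used in the proofs. Take $p=1$, and suppose the items have been sorted into groups of size $m$. Within one group, a top fraction $t$ may have an advantage $h$ against a fraction $t$ of some other groups. Monotonicity allows about $K=1/h$ such groups, so overlooking these items can cost $t^2hm$ per row. This matters when $t\gg(hm)^{-1/2}$.

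Summing each row over the $K$ groups gives a noisy monotone sequence in $\mathbb R^K$, in which the top items lie far from the rest. But they are rare, and small variations among the remaining items can dominate the covariance. Higher moments amplify the far points, provided there are enough rows to estimate them.

Substitutability supplies these rows. Items whose rows differ by $h$ are separated by their results inside the group unless $m\lesssim h^{-2}$. So only fractions $t$ above roughly $m^{-1/4}$ matter, and this is the range that the next result covers.

### 3.3 Separating a monotone sequence

Let $A_0$ be a set of $m\le n$ indices containing a known *anchor* $i$. The unknown vectors $\mu_k\in\mathbb R^K$, $k\in A_0$, are coordinatewise nondecreasing in an unknown order and have diameter at most $\sqrt n$. A *copy* is an array
$$
\hat\mu_k=\mu_k+c+e_k+\xi_k,\qquad k\in A_0. \tag{2}
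$$
The vectors $c$ and $e_k$ are deterministic and may change between copies, with $\|e_k\|\le\eta$. The entries of $\xi$ are centered, have variance at most one, and are independent within and across copies. For every fixed array $(z_k)$, we assume that
$$
\Big|\sum_k\langle z_k,\xi_k\rangle\Big|\le\Big(\sum_k\|z_k\|^2\Big)^{1/2}\quad\text{whp}. \tag{3}
$$

For a matrix $\Theta$ acting on tensors of order $j$, define
$$
\Gamma_\Theta(y_1,\dots,y_j)=\operatorname{tr}\Big[\Theta\,\Big(\bigotimes_{a=1}^j(y_ay_a^T+I)\Big)\Theta^T\Big].
$$
The next two procedures have an integer parameter $R\ge1$. Every step uses new copies.

**Flag$(A',A'')$.** For $k\in A'$, each copy gives a centered vector $\hat\nu_k=\hat\mu_k-\operatorname{avg}_{A''}\hat\mu$. At level 0, flag $k$ if $\|\hat\nu_k\|>2\sqrt K+\ell^6$. Then do the following at levels $j=1,\dots,\ell$.

1. Put $\Theta_1=I_K$, and $\Theta_j=\Pi_{j-1}\otimes\Pi_1$ for $j\ge2$. From $j$ copies form $\hat\phi_k=\Theta_j(\hat\nu_k^1\otimes\cdots\otimes\hat\nu_k^j)$, and from $j$ more form $\hat\phi'_k$.
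2. Let $\widehat\Sigma_j$ be the symmetric part of $\sum_k\hat\phi_k\hat\phi_k'^T$, summed over unflagged $k$. Let $V_j$ hold its top $R$ eigenvectors, or all of them if there are fewer. Put $\Pi_j=V_j^T\Theta_j$.
3. Using $j$ more copies, flag $k$ if $\Gamma_{\Pi_j}(\hat\nu^1_k,\dots,\hat\nu^j_k)>R(18\ell^{12})^j$.

The maps $\Theta_j$ and $\Pi_j$ have orthonormal rows. They are applied recursively and never written out, so every stored matrix has dimensions at most $\max\{K,R^2\}$.

**Search.** Start with $A=A_0$. Repeat the following $\ell^4$ times, stopping if $|A|<2$.

1. Split $A$ into halves $A',A''$. Let $F'$ and $F''$ be the sets flagged by Flag$(A',A'')$ and Flag$(A'',A')$.
2. For each nonempty $F\in\{A,F',F''\}$, compute a top right singular vector of the matrix with rows $\hat\mu_k-\operatorname{avg}_A\hat\mu$, $k\in F$. Call its entrywise absolute value a *direction*.
3. Delete $k$ from $A$ if $|\langle z,\hat\mu_k-\hat\mu_i\rangle|>\ell^2$ for one of these directions $z$.

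Search uses at most $4\ell^6$ copies.

**Theorem 2.** *Suppose that*
$$
R^4\le m\qquad\text{and}\qquad R\big(\eta+\sqrt{K/m}\big)\le\ell^{-2}. \tag{4}
$$
*Let $S$ be the set of indices that Search never deletes, let $o$ be a median of $S$, and put $d_k=\|\mu_k-\mu_o\|$. With high probability, either $|S|<m/3$ or*
$$
\sum_{k\in S}d_k^2\,\mathbf 1\{d_k>2\ell^{13}\}\le 8\ell^{39}\,m/R .
$$

### 3.4 The estimator

Set
$$
\sigma=\ell^2/\sqrt p,\qquad\theta=\ell^{-9},\qquad r_*=4\ell+2,\qquad\tau_r=4(r_*+2-r)\sigma .
$$
The estimator accumulates *tests*. A test is a nonnegative vector $v\in\mathbb R^n$, and it gives item $k$ the score $\langle v,Y_k\rangle$. To obtain independent data without repeating comparisons, each round sets aside some items to serve only as opponents.

A *pass* starts with $U_1=[n]$ and no tests. Round $r=1,\dots,r_*$ has five steps, of which steps 2 and 5 are skipped when $r=1$.

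1. **Neighborhoods.** For $i,k\in U_r$, declare $k$ below $i$ if $\langle v,Y_i-Y_k\rangle>\tau_r$ for some test $v$ from an earlier round. Let $A_r(i)$ consist of the items of $U_r$ declared neither below nor above $i$.

2. **Blocks.** For each dyadic $u\in[1,4n]$, let $J_u$ be the union of the sets $A_r(j)$ over all $j\in U_r$ with $|A_{r-1}(j)|\le u$. For $k\in J_u$, choose one such $j$ with $k\in A_r(j)$, and let $\operatorname{pos}(k)$ be one plus the number of items declared below $j$. Sort $J_u$ by pos. For each dyadic $w$ with $\max\{4u,\ell^{14}/p\}\le w\le16n$, cut the sorted list into blocks $B_1,\dots,B_g$ of size $w$. The last block may be smaller.

3. **Pools.** Independently move each item of $U_r$ into one of $\ell^7$ pools $P_1,P_2,\dots$, with probability $\theta$ for each pool. The remaining items form $U_{r+1}$. This round reads only comparisons between $U_{r+1}$ and its pools.

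4. **Local tests.** For each $i\in U_{r+1}$, add the indicator vector of $A_r(i)\cap P_1$, divided by $\sqrt{\max\{|A_r(i)\cap P_1|,1/p\}}$.

5. **Learned tests.** Do the following for every $i\in U_{r+1}$, every pair $(u,w)$, and all dyadic $h\in[1/n,1]$ and $R\in[1,n]$. Put $A_0=A_r(i)\cap U_{r+1}$, and let $\bar Y_b$ be the average of $Y$ over $A_0\times(B_b\cap P_2)$. Select $B_b$ if $b\le6$, or $b\ge g-6$, or $\bar Y_{b-6}-\bar Y_{b+6}\ge h/16$. Run Search with anchor $i$ and one coordinate per selected block. Each pool $P=P_3,P_4,\dots$ supplies one copy,
$$
\hat\mu_k(B)=\frac1{\sigma\sqrt{2\theta w}}\sum_{j\in B\cap P}Y_{kj}.
$$
Whenever step 3 of Search evaluates a direction $z$ on a pool $P$, add the test with entries $z_B/\sqrt{2\theta w}$ on $B\cap P$ and zero elsewhere. Different runs share the same pools.

After the last round, put $E=U_{r_*+1}$ and perform step 1 once more, with $r=r_*+1$. Order $E$ consistently with the declarations, or arbitrarily if this is impossible. On $E\times E$, fit $Y$ by least squares over the $[0,1]$-valued matrices that are monotone in this order.

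Finally, run $\ell^2$ passes with independent pool assignments. Take $\widehat M_{ij}$ from the first pass with $i,j\in E$, and set it to $1/2$ if there is none. All of this takes polynomial time.

## 4 Proofs of main results

We use the rectangular matrix Bernstein inequality [14, Theorem 1.6] in the following form. Let $Z_k$ be at most $n$ independent random matrices of dimensions at most $n$. Suppose that $\|Z_k\|\le b$ whp, that $\mathbb E\|Z_k\|^2\le b^2$, and that both $\|\sum\mathbb EZ_kZ_k^T\|$ and $\|\sum\mathbb EZ_k^TZ_k\|$ are at most $v$. Then
$$
\Big\|\sum_k(Z_k-\mathbb EZ_k)\Big\|\le C\ell^2(\sqrt v+b)\quad\text{whp}. \tag{5}
$$
To obtain this form, truncate at norm $b$. Truncation only decreases the second moments, and by Cauchy–Schwarz it changes the mean of the sum by at most $b$.

Only polynomially many high-probability events are used below. Each is applied conditionally on the data read before it, and we work on their intersection.

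### 4.1 Proof of Theorem 2

Put $s=\ell^{13}$. We need two lemmas, which are proved at the end of this subsection.

**Lemma 1.** *(a) For $k\le l\le t$,*
$$
\|\mu_t-\mu_k\|^2\ge\|\mu_t-\mu_l\|^2+\|\mu_l-\mu_k\|^2 .
$$
*For each integer $g\ge1$, a subset of the sequence with diameter $D$ splits into at most $g$ parts of diameter at most $D/\sqrt g$.*

*(b) Let $V$ have rows $\mu_k-\mu_o$, $k\in F$, for any index $o$ and set $F$. Some nonnegative unit vector $z$ satisfies $\|Vz\|^2\ge\|V\|_F^2/(9\ell)$.*

**Lemma 2.** *Assume (4) and $R\ge s$, and consider Flag$(A',A'')$ with $|A''|\ge m/9$. Put*
$$
\nu_k=\mu_k-\operatorname{avg}_{A''}\mu,\qquad X=\sum_{k\in A'}\|\nu_k\|^2\,\mathbf 1\{\|\nu_k\|>s\}.
$$
*With high probability, every flagged index has $\|\nu_k\|>\ell^6$. If moreover $X\ge s^3m/R$, then the sum of $\|\nu_k\|^2$ over flagged indices is at least $X/\ell^8$.*

Assume $|S|\ge m/3$. Then (4) gives $K\le|A|$ throughout. By (3) and (5), in step 2 of Search the matrix $\Xi_F$ with rows $\xi_k$, $k\in F$, satisfies
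$$
\|\Xi_F\|\le\ell^{5/2}\sqrt{|F|+K}. \tag{6}
$$
For $F\subseteq A$, let $V_F$ have rows $\mu_k-\mu_o$, $k\in F$. Each row has constant sign, so taking absolute values of the entries of $z$ cannot decrease $\|V_Fz\|$. We also use the fact that a top right singular vector $z$ of $V+\Xi$ satisfies $\|Vz\|\ge\|V\|-2\|\Xi\|$.

Call an iteration *productive* if one of its sets $F$, with direction $z$, satisfies
$$
\sum_{k\in F}d_k^2\ge\ell^7|F|\qquad\text{and}\qquad\|V_Fz\|^2\ge\ell^{-2}\sum_{k\in F}d_k^2 .
$$

**Some iteration is not productive.** In a productive iteration, averaging gives an index $k\in F$ for which $a=|\langle z,\mu_k-\mu_o\rangle|$ satisfies
$$
a^2\ge(d_k^2+\ell^7)/(2\ell^2).
$$
In particular $a\ge6\ell^2$. Say $k>o$; the other case is symmetric.

Since $o$ is never deleted, every index $l$ surviving this iteration has
$$
|\langle z,\mu_l-\mu_o\rangle|\le2\ell^2+2+2\eta\le a/2 .
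$$
A survivor $l\ge o$ therefore satisfies $l<k$ and $\|\mu_k-\mu_l\|\ge a/2$. By Lemma 1(a),
$$
d_l^2\le\Big(1-\frac1{8\ell^2}\Big)d_k^2 .
$$
Thus the largest $d_l^2$ on one side of $o$ was at least one and shrinks by this factor. It starts at no more than $n$, so fewer than $\ell^4$ iterations are productive. Fix an iteration that is not.

**The average squared distance is small.** We claim that
$$
\sum_{k\in A}d_k^2<\ell^7|A|. \tag{7}
$$
Suppose not. Let $\bar V$ have rows $\mu_k-\bar\mu$, $k\in A$, where $\bar\mu=\operatorname{avg}_A\mu$. At least $|A|/6$ indices lie weakly on each side of $o$. Hence, for $z\ge0$,
$$
\|V_Az\|^2=\|\bar Vz\|^2+|A|\langle z,\bar\mu-\mu_o\rangle^2\le7\|\bar Vz\|^2 .
$$
Lemma 1(b) gives $\|\bar V\|^2\ge\sum_Ad_k^2/(63\ell)\ge\ell^6|A|/63$.

Centering is an orthogonal projection, so by (6) the observed matrix is within $2\ell^{5/2}\sqrt{|A|}$ of $\bar V$. Its top singular vector $z$ thus has $\|V_Az\|\ge\|\bar Vz\|\ge\|\bar V\|/2$. This makes the iteration productive, a contradiction.

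**Far points have little total weight.** If $R<s$, then (7) already proves the theorem. Let $R\ge s$. By (7), the averages of $\mu$ over $A$, $A'$ and $A''$ are all within $\ell^4$ of $\mu_o$.

Suppose $X\ge s^3m/R$ in one of the two calls to Flag, and let $F$ be its output. Lemma 2 gives $d_k\ge\|\nu_k\|/2>\ell^6/2$ on $F$. Together with $K\le m/R$, it gives
$$
\sum_{k\in F}d_k^2\ge\ell^{12}(|F|+K)/8 .
$$
Lemma 1(b) then yields $\|V_F\|^2\ge\ell^{11}(|F|+K)/72$. By (3) and (6), the observed matrix is within $2\ell^4\sqrt{|F|+K}$ of $V_F$. So $\|V_Fz\|\ge\|V_F\|/2$, and the iteration is again productive.

Consequently $X<s^3m/R$ in both calls. If $d_k>2s$, then $\|\nu_k\|>s$ and $d_k\le2\|\nu_k\|$. Summing over both halves proves the theorem. $\square$

**Proof of Lemma 1.** (a) The cross term is an inner product of nonnegative vectors. For the partition, proceed upward and start a new part whenever the distance from the first point of the current part exceeds $D/\sqrt g$. The squared distances between successive starting points sum to at most $D^2$.

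(b) Discard the rows of squared norm at most $\|V\|_F^2/(2|F|)$. Group the others by their side of $o$ and by squared norm within a factor of two. There are at most $2(\ell+1)$ groups, so one carries at least $\|V\|_F^2/(4\ell+4)$. Let $y$ be its row closest to $o$ in the order. By monotonicity, every row in the group has inner product at least $\|y\|^2$ with $y$. Take $z=\pm y/\|y\|$. $\square$

**Proof of Lemma 2.** Condition on the noise in the reference set $A''$. By (3), a centered copy then has the form $\hat\nu_k=\nu_k+e'_k+\xi_k$ with
$$
\|e'_k\|\le\eta':=3\big(\eta+\sqrt{K/m}\big),\qquad R\eta'\le3\ell^{-2}.
$$

*Step 1: the flagging statistic.* As a function of one argument, $\Gamma_\Theta$ has the form $y^TQy+\operatorname{tr}Q$ with $Q\succeq0$. Replacing $y$ by $y+z$ changes it by a factor of at most three in either direction whenever $z^TQz\le\operatorname{tr}Q$. This condition holds if $\|z\|\le1$. It also holds whp for a new noise vector, by (3) applied to the eigenvectors of $Q$.

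Changing the arguments one at a time shows that the statistic at level $j$ is within a factor $9^j$ of
$$
\gamma_{jk}:=\Gamma_{\Pi_j}(\nu_k,\dots,\nu_k),\qquad\text{where}\qquad\|\Pi_j\nu_k^{\otimes j}\|^2\le\gamma_{jk}\le R(\|\nu_k\|^2+1)^j .
$$
An index flagged at level $j\ge1$ therefore has $\|\nu_k\|>\ell^6$. The same is true at level 0, since $\|e'_k+\xi_k\|\le2\sqrt K$. This proves the first assertion. An index still unflagged after level $j$ satisfies
$$
\|\nu_k\|^2+K\le Ks/100,\qquad\gamma_{ak}\le R(s/100)^a\quad(1\le a\le j). \tag{8}
$$

*Step 2: the moment matrices.* Assume from now on that $X\ge s^3m/R$. Fix a level $j$, and let sums run over the indices unflagged on entering it. Put
$$
\phi_k=\Theta_j\nu_k^{\otimes j},\qquad\Sigma=\sum_k\phi_k\phi_k^T,\qquad N=Xs^{2j-3}.
$$
Let $\beta_k=2s^{2j}$ if $\|\nu_k\|\le s$, and $\beta_k=2Rs^{2j-3}\|\nu_k\|^2$ otherwise. Then $\sum_k\beta_k\le4RN$. For any vectors $y_a$ within distance one of $\nu_k$,
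$$
\Big\|\Theta_j\Big(\bigotimes_a(y_ay_a^T+I)\Big)\Theta_j^T\Big\|\le\beta_k. \tag{9}
$$
Indeed, if $\|\nu_k\|\le s$, the left side is at most $(s+2)^{2j}\le2s^{2j}$. Otherwise, it is at most $2\|\nu_k\|^2$ when $j=1$. When $j\ge2$, it is at most $3^{j-1}\gamma_{j-1,k}\cdot2\|\nu_k\|^2$. The bound follows from (8) and $R\ge s$.

We draw three consequences. First, $\|\phi_k\|^2\le\beta_k$, so the $(R+1)$-st largest eigenvalue satisfies
$$
\lambda_{R+1}(\Sigma)\le\operatorname{tr}\Sigma/R\le4N .
$$

Second, since $e'e'^T\preceq\eta'^2I$, telescoping and (9) give $\|\mathbb E\hat\phi_k-\phi_k\|\le j\eta'\sqrt{\beta_k}$ and $\|\mathbb E\hat\phi_k\|\le\sqrt{\beta_k}$. Hence
$$
\|\mathbb E\widehat\Sigma_j-\Sigma\|\le2j\eta'\sum_k\beta_k\le N .
$$

Third, (9) gives $\mathbb E\hat\phi_k\hat\phi_k^T\preceq\beta_kI$. The quantity $\Gamma_{\Theta_j}(\nu_k,\dots,\nu_k)$ equals $\|\nu_k\|^2+K$ for $j=1$ and $\gamma_{j-1,k}\gamma_{1k}$ for $j\ge2$. By (4) and (8), it is at most $(m/R^2)(s/100)^j$. Step 1 now bounds $\|\hat\phi_k\|^2$, both in expectation and whp, by
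$$
b:=ms^j/R^2\le N/(sR).
$$
Apply (5) to $Z_k=\hat\phi_k\hat\phi_k'^T$ with $v=b\sum_k\beta_k\le4N^2/s$. This gives $\|\widehat\Sigma_j-\mathbb E\widehat\Sigma_j\|\le N$.

Let $H=I-V_jV_j^T$. The three bounds and Weyl's inequality imply
$$
\|H\Sigma H\|\le\lambda_{R+1}(\Sigma)+2\|\widehat\Sigma_j-\Sigma\|\le8N. \tag{10}
$$

*Step 3: a far cluster survives the projections.* Group the indices with $\|\nu_k\|>s$ by norm within a factor of two. There are at most $\ell$ groups, so one contributes at least $X/\ell$ to $X$. Split it into $16\ell^6$ parts using Lemma 1(a). We obtain a set $T$ and an index $k_0\in T$ such that, with $D=\|\nu_{k_0}\|>s$,
$$
\operatorname{diam}\{\nu_k:k\in T\}\le D/\ell^3,\qquad|T|D^2\ge X/(64\ell^7).
$$
If at least half of $T$ is eventually flagged, the lemma follows. Suppose not.

At level $j$, the unflagged part $T_j$ of $T$ satisfies $|T_j|D^2\ge X/\ell^8$. Let $\bar\phi$ be the average of $\phi_k$ over $T_j$. Since $\Sigma\succeq|T_j|\bar\phi\bar\phi^T$, the bound (10) gives
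$$
\|H\bar\phi\|^2\le8N/|T_j|\le\ell^{-4}D^{2j}.
$$
For $k\in T$ we also have
$$
\|\nu_k^{\otimes j}-\nu_{k_0}^{\otimes j}\|\le\big((1+\ell^{-3})^j-1\big)D^j\le2D^j/\ell^2. \tag{11}
$$
Therefore $\|H\Theta_j\nu_{k_0}^{\otimes j}\|\le3D^j/\ell^2$.

The numbers $a_j=\|\Pi_j\nu_{k_0}^{\otimes j}\|/D^j$ thus satisfy $a_1\ge1-3/\ell^2$ and $a_j\ge a_{j-1}a_1-3/\ell^2$. By induction, $a_j\ge1-6j/\ell^2$. Using (11) once more, every $k\in T$ has
$$
\gamma_{\ell k}\ge D^{2\ell}/4>R(s/100)^\ell .
$$
By (8), all of $T$ is flagged, a contradiction. $\square$

### 4.2 Proof of Theorem 1

We may assume $L\ge1$. Let $\kappa$ be the least dyadic number that is at least $\ell^{40}(1/p+L^2)$. We analyze one pass.

#### 4.2.1 Concentration

The scalar Bernstein inequality gives the following three facts whp.

**(C1)** Consider any fixed coefficients $c_{ij}$ on distinct unordered pairs, with $\sum c_{ij}^2\le1$ and $|c_{ij}|\le\sqrt p$. Then $|\sum c_{ij}(Y_{ij}-M_{ij})|\le\sigma$.

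**(C2)** Every interval $I$ of the true order with $|I|\ge\ell^{14}$ has $|I\cap E|\ge\frac34|I|$. It also has $|I\cap P|\ge\frac\theta2|I|$ for every pool $P$.

**(C3)** Let $B$ be a block with size parameter $w$, and let $P$ be a pool of the same round. If $a$ is the all-ones vector or a difference of two rows of $M$, then
$$
\Big|\sum_{j\in B}(\mathbf 1\{j\in P\}-\theta)a_j\Big|\le\ell^2\sqrt{\theta w}\,\|a\|_\infty .
$$

For (C3), note that the blocks are fixed before the pools of that round are drawn. It implies $|B\cap P|\le2\theta w$, and $|B\cap P|\ge\theta w/2$ for full blocks.

Consequently, every test satisfies $\|v\|\le1$ and $\|v\|_\infty\le\sqrt p$. Given the pool assignment, different pools use disjoint sets of comparisons, and each test is chosen without reading the outcomes of its own pool. By (C1), all computed scores are within $\sigma$ of $\langle v,M_k\rangle$. The same fact shows that the copies in step 5 satisfy (3).

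#### 4.2.2 Intervals and stable items

For every $i\in[n]$, define
$$
I_r(i)=\big\{k\in[n]:\ |\langle v,M_k-M_i\rangle|\le\tau_r+2\sigma\ \text{ for all tests from rounds before } r\big\}.
$$
Tests are nonnegative, so $I_r(i)$ is an interval containing $i$. The relation $k\in I_r(i)$ is symmetric, and the intervals shrink as $r$ grows. All declarations are correct. For $i\in U_r$ and $r\le r_*$,
$$
I_{r+1}(i)\cap U_r\subseteq A_r(i)\subseteq I_r(i). \tag{12}
$$
Every item of $U_r$ outside $I_r(i)$ is declared above or below $i$; this also holds for $r=r_*+1$.

Call $i\in E$ *stable in round $r$*, for $2\le r\le r_*$, if $|I_{r-1}(i)|\le2|I_{r+1}(i)|$. An item is unstable in at most $\ell$ rounds of each parity. Any two items of $E$ are therefore both stable in some round.

For a fixed round $r$, write $I_{r+1}(i)=[i-a_i,i+b_i]$. Define the *size* $m_i=a_i+b_i+1$ and the *depth* $x_i=\min\{a_i,b_i\}+1$. Put
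$$
i^-=i-\lceil\tfrac34a_i\rceil,\qquad i^+=i+\lceil\tfrac34b_i\rceil,\qquad i_\circ^-=i-\lceil\tfrac12a_i\rceil,\qquad i_\circ^+=i+\lceil\tfrac12b_i\rceil .
$$
Define the nonnegative differences
$$
\delta_{ij}=M_{i^+j}-M_{i^-j},\qquad\delta^\circ_{ij}=M_{i^+_\circ j}-M_{i^-_\circ j}.
$$
The interval $[i^-,i^+]$ has at least $\frac34m_i$ elements. Each of the intervals
$$
[i-a_i,i^-],\quad[i^-,i^-_\circ],\quad[i^+_\circ,i^+],\quad[i^+,i+b_i]
$$
has at least $x_i/4$ elements.

Fix a dyadic $h$ with $\max\{4\varepsilon,1/n\}\le h\le1$. Consider the maximal sets of consecutive elements of $J_u$, in the true order, on which $\delta_{ij}\ge h/4$. Such a set is a *run of $i$ in $J_u$* if it contains some $j$ with $\delta_{ij}\ge h$.

**Lemma 3.** *Let $i$ be stable in round $r$, with $x_i\ge\kappa/h$. Let $u\in[1,4n]$ be dyadic, and put $w_0=\max\{4u,\kappa/h\}$. Then $i$ has at most $4/h$ runs in $J_u$, and*
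$$
\sum_{\text{runs }\mathcal R}\min\Big\{|\mathcal R|,\frac{|\mathcal R|^2}{w_0}\Big\}\lesssim\frac\kappa{h^2}\Big(1+\frac{\sqrt{\kappa m_i/h}}{x_i}\Big).
$$

**Lemma 4.** *The number of pairs $(i,j)$ that are both stable in round $r$ and satisfy $\delta^\circ_{ij}\ge4h$ is $\lesssim n\kappa/h^2$.*

We prove these in Sections 4.2.4 and 4.2.5.

#### 4.2.3 Completing the proof

Let $\delta^*$ be $\delta^\circ$ for the last round. It is entrywise no larger than $\delta^\circ$ for any earlier round. Sum Lemma 4 over rounds and dyadic $h>h_0:=\max\{4\varepsilon,n^{-1/2}\}$. Entries below $8h_0$ contribute at most $64h_0^2$ each. Thus
$$
\sum_{i,j\in E}(\delta^*_{ij})^2\lesssim n\kappa+n^2\varepsilon^2. \tag{13}
$$

Let $\pi:E\to E$ send the item of each estimated rank to the item of the same true rank. Since the estimated order respects the declarations, $\pi(i)\in I_{r_*+1}(i)$. By symmetry, $i$ also lies in the interval of $\pi(i)$. The half-intervals of these two items together cover the gap between them, so
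$$
|M_{\pi(i)j}-M_{ij}|\le\delta^*_{ij}+\delta^*_{\pi(i)j}.
$$
The matrix $M'_{ij}=M_{\pi(i)\pi(j)}$ is feasible for the final regression. Taking norms on $E\times E$ and using $M+M^T=\mathbf 1\mathbf 1^T$ to handle the columns, we get $\|M'-M\|_F^2\le16\|\delta^*\|_F^2$.

Let $\widetilde M$ be the fitted matrix, and put $W=Y-M$. The basic inequality for least squares is
$$
\|\widetilde M-M\|_F^2\le\|M'-M\|_F^2+2\langle W,\widetilde M-M'\rangle. \tag{14}
$$
The outcomes within $E$ were not used to construct the order. By (C1), applied to the two triangles separately, the sum of $W$ over any dyadic cell of side $2^a$ in this order is at most $2\ell^22^a/p$ in absolute value.

A feasible matrix is an average of indicators of monotone level sets. Partition each level set into maximal dyadic cells. The parent of such a cell is only partly in the level set, and by monotonicity each diagonal of cells contains at most one such parent. There are therefore $O(n/2^a)$ cells of side $2^a$. Hence the last term in (14) is $O(n\ell^3/p)$.

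Together with (13), this bounds the squared error of one pass by $\lesssim n\kappa+n^2\varepsilon^2$ whp. The $\ell^2$ passes cover all pairs whp. Summing their errors, and using the bound $n^2$ on the failure event, proves Theorem 1. $\square$

#### 4.2.4 Proof of Lemma 3

Write $A_0=A_r(i)\cap U_{r+1}$. By stability, (12) and (C2), we have $\frac34m_i\le|A_0|\le2m_i$. At least a quarter of $A_0$ lies in $[i^-,i^+]$.

*Step 1: rows drop across a run.* Suppose a run has a predecessor $k_-$ and a successor $k_+$ in $J_u$. Choose $k_0$ in the run with $\delta_{ik_0}\ge h$. For $l\in[i^-,i^+]$,
$$
M_{lk_-}\ge M_{i^-k_-}>M_{i^+k_0}-h/4,\qquad M_{lk_+}\le M_{i^+k_+}<M_{i^-k_0}+h/4 .
$$
So row $l$ drops by more than $h/2$ across the run. There are consequently at most $2/h+2$ runs. Moreover, the average row over $A_0$ drops by at least $h/8$ from $k_-$ to $k_+$.

*Step 2: few selected blocks cover the runs.* Fix a dyadic $w\in[w_0,16n]$. If $k\in J_u$ chose $j$ in step 2 of the round, then $I_r(j)\cap U_r\subseteq A_{r-1}(j)$ has at most $u$ elements. Both $\operatorname{pos}(k)$ and the true rank of $k$ in $U_r$ lie among the ranks of this set. They therefore differ by less than $u$.

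It follows that $B_b$ entirely precedes $B_{b'}$ in the true order whenever $b'\ge b+2$. An inversion would otherwise confine the $w\ge4u$ members of $B_{b+1}$ to fewer than $4u$ ranks.

Take a run of length at most $w$. Together with its neighbors it has at most $w+2$ consecutive elements, so the blocks it meets have indices differing by at most four. Suppose it meets $B_b$, where $6<b<g-6$. Then both neighbors exist, $B_{b-6}$ precedes $k_-$, and $B_{b+6}$ follows $k_+$.

Let $\bar M_b$ be the average of $M$ corresponding to $\bar Y_b$. Step 1 gives $\bar M_{b-6}-\bar M_{b+6}\ge h/8$. By (C1) and (C3), for full blocks,
$$
|\bar Y_b-\bar M_b|\le\sigma/\sqrt{|A_0|\theta w/2}\le h/64 .
$$
Thus every block that meets the run is selected.

Conversely, a selected block with $6<b<g-6$ has $\bar M_{b-6}-\bar M_{b+6}\ge h/32$. These differences are nonnegative and telescope within each residue class modulo 12. Hence the number of selected blocks is $K\le400/h$.

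*Step 3: substitutability limits the size.* Write $I_r(i)=[k_0,k_1]$ and $\omega=\|M_{k_1}-M_{k_0}\|_\infty$. If $\omega<h$ there are no runs, so assume $\omega\ge h\ge4\varepsilon$. For each $j\in I_r(i)$, two applications of (1) give
$$
\omega\le L(\Delta_{k_1j}+\Delta_{jk_0})+2\varepsilon=L(M_{k_1j}-M_{k_0j})+2\varepsilon .
$$
Thus $M_{k_1j}-M_{k_0j}\ge\omega/(2L)$.

Let $v$ be the local test of $i$ from round $r-1$. By (12) and (C2), its support includes at least $\theta m_i/2$ items of $I_r(i)$. By stability, its nonzero entries are at least $1/\sqrt{2m_i}$. The definition of $I_r(i)$ gives $\langle v,M_{k_1}-M_{k_0}\rangle\le40\ell\sigma$. Combining these facts,
$$
h\le\omega\le\ell^{13}L/\sqrt{pm_i}. \tag{15}
$$

*Step 4: applying Theorem 2.* For $k\in[n]$ and selected blocks $B$, define
$$
\mu_k(B)=\frac\theta{\sigma\sqrt{2\theta w}}\sum_{j\in B}M_{kj}.
$$
This sequence is monotone and has diameter at most $\sqrt n$. For each pool, take $c=\mathbb E\hat\mu_i-\mu_i$, where the expectation is conditional on the pool assignment. Applying (C3) to $M_k-M_i$ shows that the copies have the form (2) with
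$$
\eta=\sqrt{Kp}\,\omega\le\ell^{13}L\sqrt{K/m_i}.
$$

Let $R$ be the largest dyadic number not exceeding $\sqrt{hm_i/\kappa}$. Then $R\ge1$. By (15) and the definition of $\kappa$,
$$
R^4\le\frac{\ell^{26}L^2m_i}{p\kappa^2}\le|A_0|,\qquad R\Big(\eta+\sqrt{K/|A_0|}\Big)\le\frac{20(\ell^{13}L+2)}{\sqrt\kappa}\le\ell^{-2}.
$$
So (4) holds for the run of Search with these parameters.

Each direction used for deletion is added as a test. For $k\in I_{r+1}(i)\cap U_{r+1}$, the deletion statistic is therefore at most $(\tau_{r+1}+4\sigma)/\sigma<\ell^2$. None of these items is deleted, and they make up at least $3/8$ of $A_0$. The bound in Theorem 2 applies.

By (C2), the surviving set has at least $x_i/8$ items at or above $i^+$, and as many at or below $i^-$. Each of these two collections contains an item with $d_k^2\lesssim1+m_i/(Rx_i)$. Monotonicity gives the same bound on $\|\mu_{i^+}-\mu_{i^-}\|^2$. Undoing the normalization,
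$$
\frac1w\sum_{B\text{ selected}}\Big(\sum_{j\in B}\delta_{ij}\Big)^2\lesssim\kappa\Big(1+\frac{\sqrt{\kappa m_i/h}}{x_i}\Big).
$$
Each run of length at most $w$ meets at most five blocks, all of them selected. So the left side is at least
$$
\frac{h^2}{80w}\sum_{|\mathcal R|\le w}|\mathcal R|^2 .
$$
Every run admits a dyadic $w\in[w_0,16n]$ with $|\mathcal R|\le w\le\max\{w_0,2|\mathcal R|\}$. Summing over $w$ proves the lemma. $\square$

#### 4.2.5 Proof of Lemma 4

For dyadic $m\ge x$, say that $i$ has *type* $(m,x)$ if $m\le m_i<2m$ and $x\le x_i<2x$. We first show that
$$
\text{any $m$ consecutive items include $O(x)$ items of type $(m,x)$.} \tag{16}
$$
This is trivial if $x\ge m/8$. Otherwise, one of $a_i,b_i$ is below $2x$ and the other is at least $m/2$. Take two such items $i<i'$ with $b_i,b_{i'}<2x$ and $i'-i\le m/2$. Then $i\in I_{r+1}(i')$, hence $i'\in I_{r+1}(i)$, hence $i'-i<2x$. The case of small $a_i$ is symmetric, which proves (16).

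There are $O(\ell^2)$ types. Fix a type $(m,x)$ for $i$ and a type $(m',x')$ for $j$, and count only these pairs. Put
$$
t=x/m,\qquad t'=x'/m',\qquad\mathcal N=n\kappa/h^2 .
$$
By (16), there are $O(nt)$ choices of $i$ and $O(nt')$ choices of $j$.

*Case 1: $x<\kappa/h$.* Fix a column $j$, and cover $[n]$ by windows of length $m$. By (16) and telescoping, the sum of $\delta^\circ_{ij}$ over items $i$ of the given type is $O(x)$. The number of pairs is thus $O(nx/h)=O(\mathcal N)$.

In the remaining cases $x\ge\kappa/h$. Consider runs of $i$ in $J_{4m'}$, so that $w_0=\max\{16m',\kappa/h\}$. By stability and (12), this set contains $I_{r+1}(j)\cap U_r$ for every $j$ being counted. Summing Lemma 3 over $i$ gives
$$
\sum_i\sum_{\mathcal R}\min\Big\{|\mathcal R|,\frac{|\mathcal R|^2}{w_0}\Big\}\lesssim\mathcal N\Big(t+\sqrt{\frac\kappa{hm}}\Big)\lesssim\mathcal N. \tag{17}
$$
Call a run *long* if its length is at least $w_0/64$. By (17), the number of pairs with $j$ in a long run of $i$ is $\lesssim\mathcal N$. Discard them.

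We record a fact for the case $w_0=16m'$. By (C2), a run containing all of $[j^-,j^+]\cap U_r$ would be long and would contain $j$. For an undiscarded pair, therefore, any run of $i$ that meets $[j^-,j^+]$ has an endpoint in that interval. By (16),
$$
\text{a given run of $i$ meets $[j^-,j^+]$ for only $O(x')$ undiscarded pairs $(i,j)$.} \tag{18}
$$

*Case 2: $x'<\kappa/h$.* For every counted pair, $j$ lies in a run of $i$. Each run accounts for $O(\kappa/h)$ undiscarded pairs. This follows from its length if $w_0=\kappa/h$, and from (18) otherwise. Each $i$ has $O(1/h)$ runs, so the total is $O(\mathcal N)$.

*Case 3: $x,x'\ge\kappa/h$.* Now the same arguments apply to runs of $j$ in $J_{4m}$. Discard also the $\lesssim\mathcal N$ pairs in which $i$ lies in a long run of $j$. Let $Z$ pairs remain, and take one of them.

There is $k\in[j^-,j^+]$ with $\delta_{ik}<h$, since otherwise $j$ would lie in a long run of $i$. Similarly, there is $l\in[i^-,i^+]$ with $\delta_{jl}<h$. By skew-symmetry, $\delta_{jl}=M_{lj^-}-M_{lj^+}$.

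Suppose $k>j$, and put $\alpha=M_{i^-_\circ j}$, so that $M_{i^+_\circ j}\ge\alpha+4h$. Then
$$
M_{i^+j^+}\le M_{i^+k}<M_{i^-k}+h\le\alpha+h .
$$
Hence $\delta_{jl'}\ge3h$ for all $l'\in[i^+_\circ,i^+]$. Also,
$$
M_{i^-j^-}\le M_{lj^-}<M_{lj^+}+h<\alpha+2h .
$$
Hence $\delta_{ik'}\ge2h$ for all $k'\in[j^-,j]$. If $k<j$, reverse both orders and replace $M$ by $1-M$. This gives the same conclusions on $[i^-,i^-_\circ]$ and $[j,j^+]$.

By (C2), some run of $i$ of length at least $x'/8$ meets $[j^-,j^+]$. Likewise, some run of $j$ of length at least $x/8$ meets $[i^-,i^+]$.

Charge the pair to the first of these runs. By (18), each run receives $O(x')$ charges. Each charged run contributes at least a constant times $x'^2/m'$ to (17). Together with the symmetric argument, this gives
$$
Zt'\lesssim\mathcal N\Big(t+\sqrt{\frac\kappa{hm}}\Big),\qquad Zt\lesssim\mathcal N\Big(t'+\sqrt{\frac\kappa{hm'}}\Big). \tag{19}
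$$
Using instead that each item has $O(1/h)$ runs, the same two charging arguments give
$$
Z=O(ntt'\bar m/h),\qquad\bar m=\min\{m,m'\}. \tag{20}
$$

If $tt'\le\kappa/(h\bar m)$, then (20) gives $Z=O(\mathcal N)$. Otherwise $\max\{t,t'\}\ge\sqrt{\kappa/(h\bar m)}$. The inequality in (19) with the larger of $t,t'$ on its left side then gives $Z\lesssim\mathcal N$. $\square$

### 4.3 Proof of Corollary 1

The upper bound follows from Theorem 1 and Proposition 1.

For the lower bound, draw $b$ uniformly from $\{0,1\}^n$, and set
$$
M_{ij}=\tfrac12+\rho(b_i-b_j),\qquad\rho=c/\sqrt{np},
$$
where $c$ is a small constant. These matrices satisfy the stochastic triangle inequality. They also arise from Gaussian utilities with two quality levels, so they belong to both classes.

Flipping $b_i$ changes the law of the data by Kullback–Leibler divergence $O(np\rho^2)$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. The flip changes each $M_{ij}$, $j\ne i$, by $\rho$. The two-point bound therefore shows that every off-diagonal entry has Bayes risk at least a constant times $\rho^2$. $\square$

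## 5 Discussion

The efficient estimators of [13] relied on either a gap at $1/2$ or a known, regular link. Theorem 1 shows that neither is needed for the optimal rate. It suffices that a near-tie imply similar performance against other opponents. Any polynomial statistical-computational gap in the full SST class must therefore involve matrices whose items nearly tie while behaving differently against third parties.

Several questions remain. The full SST class is not resolved here, and neither is the union of all parametric models with arbitrary monotone links. The term $L^2/n$ may be improvable. The logarithmic factors and the polynomial running time are large, so the result concerns computational possibility rather than practice. Finally, $\widehat M$ is assembled from several passes and need not itself be SST.

## References

[1] M. Braverman and E. Mossel. Noisy sorting without resampling. *SODA*, 2008.

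[2] A. Carpentier and N. Verzelen. Statistical and computational challenges in ranking. arXiv:2512.21111.

[3] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 2015.

[4] S. Chatterjee and S. Mukherjee. On estimation in tournaments and graphs under monotonicity constraints. arXiv:1603.04556.

[5] M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati and V. Ravindrakumar. The limits of maxing, ranking, and preference learning. *ICML*, 2018.

[6] M. Graf, A. Carpentier and N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.

[7] J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022. arXiv:2112.00706.

[8] A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

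[9] C. Mao, A. Pananjady and M. J. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Annals of Statistics*, 2020. arXiv:1806.09544.

[10] C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018. arXiv:1710.10388.

[11] E. Pilliat, A. Carpentier and N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. *Annals of Statistics*, 2023.

[12] E. Pilliat, A. Carpentier and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*, 2024. arXiv:2310.01133.

[13] N. B. Shah, S. Balakrishnan, A. Guntuboyina and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. arXiv:1510.05610.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

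[15] A. Tversky and J. E. Russo. Substitutability and similarity in binary choices. *Journal of Mathematical Psychology*, 1969.

[16] Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.

## Appendix A. Proof of Proposition 1

Take $i>k$. We bound $M_{ij}-M_{kj}$, which is nonnegative.

**(a)** If $j\le k$, the difference is $\Delta_{ij}-\Delta_{kj}\le\Delta_{ik}$. If $j\ge i$, it is $\Delta_{jk}-\Delta_{ji}\le\Delta_{ik}$. If $k<j<i$, it is $\Delta_{ij}+\Delta_{jk}$, which is at most $2\Delta_{ik}$ by SST.

**(b)** The model is SST in the order of the qualities. Items of equal quality have equal rows, so let $d=q_i-q_k>0$. The difference $M_{ij}-M_{kj}$ is at most the probability that $Z'-Z$ lies in a certain closed interval of length $d$.

Put $p_a=\mathbb P(ad\le Z<(a+1)d)$ for $a\in\mathbb Z$. On the event in question, the cell index of $Z'$ differs from that of $Z$ by one of three fixed integers. By Cauchy–Schwarz,
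$$
M_{ij}-M_{kj}\le3\sum_ap_a^2\le3\,\mathbb P(|Z-Z'|<d).
$$
Since $Z-Z'$ is symmetric, $\Delta_{ik}\ge\frac12\mathbb P(|Z-Z'|<d)$. This gives $L=6$.

**(c)** The link is Lipschitz on $[-2,2]$. Monotonicity and $F'(0)>0$ give $F(d)-\frac12\ge c_Fd$ on $[0,2]$ for some $c_F>0$. Take $L$ to be the Lipschitz constant divided by $c_F$.

**(d)** We have $M_{ij}-M_{kj}\le1\le\Delta_{ik}/\gamma$. $\square$
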